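# Constant-Factor Sum of Costs for Unlabeled Multi-Agent Path Finding on Trees and on Graphs with Uncrowded Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In unlabeled Multi-Agent Path Finding (MAPF), $k$ interchangeable agents move on an undirected graph, without colliding, until each one stays on a different target. Minimizing the sum of their arrival times, called the sum of costs, is NP-hard on general graphs. This paper gives a polynomial-time constant-factor approximation on every tree, for arbitrary starting nodes and targets. On every connected graph we obtain the ratio $O(\sqrt k)$. We also obtain the ratio $O(q)$, given a cover of the targets by disjoint connected sets that each consist of one non-target and at most $q$ targets. In particular, the ratio is constant whenever the targets can be matched to adjacent non-targets. The two bounds for general graphs hold against the relaxation in which agents disappear at their targets, and they are tight for that relaxation.

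## 1 Introduction

An instance of unlabeled MAPF consists of a connected undirected graph $G=(V,E)$ with $n$ nodes, a set $S$ of *starting nodes* and a set $Z$ of *targets*, where $|S|=|Z|=k<n$. The two sets may overlap. One agent stands on each starting node. In a *step*, every agent waits or moves to an adjacent node. No two agents may end a step on the same node or swap along an edge, but an agent may enter a node that another is leaving. A *configuration* is a set of occupied nodes, and a *feasible plan* is a sequence of steps leading from $S$ to $Z$.

The *cost* of an agent is the index of the last step in which it moves, or $0$ if it never moves. The *sum of costs* of a plan is the total over all agents (Stern et al., 2019). We write $\mathit{SOC}$ for its minimum.

Makespan and total distance can be minimized by network flow. The sum of costs is harder, because an agent that has finished becomes an obstacle. If anyone must later cross its target, that target is charged for all the time that has passed. Calvi et al. (2026) minimize total distance on trees, and show that their plans need not minimize the sum of costs. To our knowledge, no polynomial-time constant-factor approximation was known, even on trees.

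This paper proves the following results. All algorithms are deterministic and run in polynomial time. All hidden constants are absolute, although they are large.

* **Trees.** The sum of costs has a constant-factor approximation, with no restriction on degrees, starting nodes or targets (Theorems 9 and 10).
* **Graphs with uncrowded targets.** A *$q$-parking* is a family of disjoint connected node sets, called *lots*, that covers $Z$. Each lot consists of at most $q$ targets and one non-target, its *bay*. A bay may be a starting node, and may lie on the routes of other agents. Given a $q$-parking, the sum of costs has an $O(q)$-approximation (Theorem 14). The exact problem is NP-hard already for $q=1$.
* **All graphs.** The sum of costs has an $O(\sqrt k)$-approximation (Theorem 16).

The last two results also determine how much it costs for agents to stay on their targets rather than disappear. Over instances with $k$ agents and a $q$-parking, the worst ratio between the two optima is $\Theta(\min\{q,\sqrt k\})$ (Theorem 17). The worst instances are trees, so the result on trees needs a different lower bound.

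Section 2 reviews related work, and Section 3 develops tools for walks and flows. Section 4 derives the lower bound on trees, and Section 5 gives an algorithm that meets it up to a constant. Section 6 treats general graphs, and Section 7 concludes.

## 2 Related Work

Yu and LaValle (2013) reduce unlabeled MAPF to flow in a time-expanded network, and so minimize makespan and total distance. The same approach minimizes the sum of costs if agents disappear at their targets (see also Ali and Yakovlev, 2026). Ma (2026) proves that the problem is NP-hard when agents stay. Search-based solvers such as that of Hönig et al. (2018) take exponential time in the worst case. Geft (2026) proves NP-hardness on trees for labeled agents and for two teams.

Calvi et al. (2026) show that the minimum number of moves on a tree is the sum of the absolute *demands* of its subtrees. They schedule these moves with sum of costs at most $k(n-k)$. The TSWAP algorithm of Okumura and Défago (2023) achieves $k^2\operatorname{diam}(G)$ on general graphs. Both are absolute bounds, and neither is relative to the optimum of the instance.

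We adapt several known techniques. Lemma 1 is a congestion-plus-dilation bound in the spirit of Leighton et al. (1994), for unlabeled agents and without buffers. Its proof spreads a static flow over time, as do Fleischer and Skutella (2007). Lemma 2 begins by rounding a flow along cycles, as in Skutella (2002). Combining the best partial solutions for geometric deadlines goes back to Blum et al. (1994), and choosing a cheap residue class of layers goes back to Baker (1994). Bays play a role similar to the revolving areas of Agarwal et al. (2023).

## 3 Walks and Flows

A *flow* $f$ assigns an integer $f(u,v)=-f(v,u)$ to each pair of adjacent nodes. Its *arcs* are the pairs with $f(u,v)>0$. Let $\mathrm{in}_f(v)$ and $\mathrm{out}_f(v)$ be the totals on the arcs entering and leaving $v$. Define
$$\operatorname{div}f=\mathrm{out}_f-\mathrm{in}_f,\qquad \operatorname{load}f=\max_v\big(\mathrm{in}_f(v)+\mathrm{out}_f(v)\big),\qquad \operatorname{len}f=\sum_{e\in E}|f(e)|.$$
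Let $E(f)$ be the set of edges with nonzero flow, and $V(f)$ the set of their endpoints. We write $\|x\|=\sum_v|x(v)|$, and $\mathbf 1_X$ for the indicator vector of $X$.

A walk defines a flow of one unit along it. The *congestion* of a family of walks is the largest total number of visits to a node. Every flow $f$ decomposes, along its arcs, into cycles and $\|\operatorname{div}f\|/2$ paths from nodes of positive divergence to nodes of negative divergence. These paths have congestion at most $\operatorname{load}f$. On a tree, a flow is determined by its divergence.

Our algorithms plan with *pebbles*, which can be *carried* along walks regardless of what stands in the way. Carrying pebbles along walks with sum $f$ changes the occupancy vector by $-\operatorname{div}f$. The first lemma turns such walks into legal steps.

**Lemma 1.** *Give each agent of a configuration $X$ a walk of length at most $D$ starting at its node. Suppose that the walks have congestion at most $C$ and have distinct last nodes, which form the set $Y$. Then a sequence of $2(C+D)$ steps from $X$ to $Y$ can be found in time polynomial in $n,C,D$. All its moves are between nodes visited by walks of positive length.*

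*Proof.* Ignore all other nodes and the agents on them. In a *fractional step*, each node sends to its neighbors at most the mass it holds, and ends with mass at most $1$. We first go from $\mathbf 1_X$ to $(\mathbf 1_X+\mathbf 1_Y)/2$ in $C+D$ fractional steps.

In each of the first $C$ steps, every walk of positive length releases a packet of mass $1/(2C)$ from its first node. In each step, beginning with its release, a packet jumps to the next position of its walk that lies outside $X$ or is the last position. It stays at the last position. All packets arrive within $C+D$ steps.

The mass on a node of $X$ stays in $[1/2,1]$. Indeed, if its own walk has length zero, no packet starts or stops there. Otherwise it releases a total of $1/2$, and the at most one walk ending there has at no time delivered more than the node has released. A node outside $X$ holds at most $1/2$ in delivered packets. It also holds at most one travelling packet per visit, which adds at most $1/2$.

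To realize a jump, move mass $1/(2C)$ across all of its edges simultaneously. A node outside $X$ then sends only packets that it holds. A node of $X$ sends at most $1/(2C)$ per visit, hence at most $1/2$, which it holds. So these are fractional steps.

The reversed walks likewise lead from $\mathbf 1_Y$ to $(\mathbf 1_X+\mathbf 1_Y)/2$. Play that motion backwards after the first one. The result is a flow of value $|X|$ from $X$ at time $0$ to $Y$ at time $2(C+D)$, in the time-expanded network with unit node capacities. An integral maximum flow therefore gives trajectories without node collisions. Finally, replace each swap by two waits, which changes no configuration. ∎

The next lemma separates a flow into a part $h$ of small load and a part that lies mostly on heavily used edges. Let $\Phi_\theta(f)=\sum_e\min(|f(e)|,\theta)$.

**Lemma 2.** *Given a flow $f$ and an integer $\theta\ge1$, one can find in polynomial time flows $f'$ and $h$ such that:*

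* *(a) $\operatorname{div}f'=\operatorname{div}f$, $\operatorname{load}f'\le\operatorname{load}f+8\theta$ and $\Phi_\theta(f')\le\Phi_\theta(f)$;*
* *(b) $V(h)\subseteq V(f)$, $\operatorname{load}h\le14\theta$ and $\|\operatorname{div}h\|\le20\|\operatorname{div}f\|$;*
* *(c) $h=f'$ on the edges with $|f'(e)|\le\theta$, except for at most $7\|\operatorname{div}f\|$ of them, on which $h=0$.*

*Proof.* Split each $v\in V(f)$ into $v^-$ and $v^+$, joined by an *internal* arc $(v^-,v^+)$ of value $\mathrm{in}_f(v)$. Replace each arc $(u,v)$ of $f$ by $(u^+,v^-)$ with the same value. The divergence $\beta$ of this flow satisfies $\|\beta\|=\|\operatorname{div}f\|$.

Call an arc *loose* if its value is not a multiple of $4\theta$. While the loose arcs contain an undirected cycle, push flow around it until one of them stops being loose. The sum of $\min(\text{value},\theta)$ over non-internal arcs is concave in the amount pushed, so we can choose a direction that does not increase it. Each value stays between the two multiples of $4\theta$ that enclosed it. Let $y$ be the result, and obtain $f'$ by contracting the internal arcs. Both $\mathrm{in}(v)$ and $\mathrm{out}(v)$ grow by at most $4\theta$, so (a) holds.

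The loose arcs now form a forest on the split nodes. Root each of its trees. Let $y_x$ be the signed amount sent from $x$ to its parent, with $y_x=0$ at a root. Then $y_x\equiv\beta(x)+\sum_c y_c\pmod{4\theta}$, where $c$ ranges over the children of $x$. From the leaves up, define
$$s_x=\beta(x)+\sum_c\psi_c .$$
Set $\psi_x=s_x$ if $|s_x|<3\theta$. Otherwise let $\psi_x$ be a residue of $s_x$ modulo $4\theta$ with $|\psi_x|\le2\theta$. Then $\psi_x\equiv y_x$ and $|\psi_x|<3\theta$, so $\psi_x=y_x$ whenever $|y_x|\le\theta$. In particular $\psi$ vanishes at the roots, and we regard it as a flow on the forest.

Let $\varepsilon_x=|\beta(x)|+\sum_c|\psi_c|-|\psi_x|$. Then $\varepsilon_x\ge|s_x|-|\psi_x|\ge0$, and the sum telescopes to $\sum_x\varepsilon_x=\|\beta\|$. If $\psi_x\ne s_x$, then $|s_x|\ge3\theta$ and $|\psi_x|\le2\theta$, so
$$|\psi_x-s_x|\le|s_x|+|\psi_x|\le5(|s_x|-|\psi_x|)\le5\varepsilon_x .$$
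As $\operatorname{div}\psi(x)=\beta(x)+\psi_x-s_x$, we get $\|\operatorname{div}\psi\|\le6\|\beta\|$.

The total of $|\psi|$ on the arcs at $x$ is at most $\varepsilon_x+6\theta$. Set $\psi$ to zero on all arcs at nodes with $\varepsilon_x>\theta$. This removes a total of at most $7\|\beta\|$. It therefore changes at most $7\|\beta\|$ arcs, and adds at most $14\|\beta\|$ to $\|\operatorname{div}\psi\|$. Every split node now carries at most $7\theta$. Contracting the internal arcs gives a flow $h$ that satisfies (b) and (c). ∎

**Lemma 3.** *Let $R$ be a configuration and $p$ a flow with $\mathbf 1_R-\operatorname{div}p\le1$ at every node. Then $\mathrm{in}_p\le\mathrm{out}_p$ on $R$, so every node of $R\cap V(p)$ has an outgoing arc. The paths in a decomposition of $p$ end at distinct nodes outside $R$.*

*Proof.* We have $\operatorname{div}p\ge0$ on $R$, and $\operatorname{div}p\ge-1$ elsewhere. ∎

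## 4 Lower Bound on the Optimal Sum of Costs on Trees

In Sections 4 and 5, $G$ is a tree. Let $d$ be the flow with $\operatorname{div}d=\mathbf 1_S-\mathbf 1_Z$. Its values are the demands of Calvi et al. (2026). The moves of any feasible plan sum to $d$, so $\operatorname{len}d\le\mathit{SOC}$.

For an integer $t\ge1$, a *$t$-remainder* is a flow $r$ such that
$$\operatorname{load}(d-r)\le30t\qquad\text{and}\qquad\mathbf 1_Z+\operatorname{div}r\le1 .$$
Think of $d-r$ as the work done by time $t$, and of $r$ as the work left. The occupancy at that time is $\mathbf 1_Z+\operatorname{div}r$. It may be negative, but may not exceed $1$. Travel times are ignored.

The flow $d$ is always a $t$-remainder. Let $a(t)$ be the least value of $|E(r)|$ over all $t$-remainders. Since $\operatorname{load}d\le2k$, we have $a(t)=0$ for $t\ge k$. Define
$$\Lambda=\operatorname{len}d+\sum_{j\ge0}4^j\,a(4^j).$$

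**Lemma 4.** *If a feasible plan has $A$ agents of cost greater than $t$, then $a(t)\le|\{e:|d(e)|>t\}|+135A$.*

*Proof.* Let $X$ be the configuration after $t$ steps, and let $f$ be the flow with divergence $\mathbf 1_X-\mathbf 1_Z$. The moves of the first $t$ steps sum to $d-f$. Hence $d-f$ has load at most $2t$, and absolute value at most $t$ on each edge. Every edge of $E(f)$ is traversed after step $t$, so every agent on $X\cap V(f)$ moves again. This gives $|X\cap V(f)|\le A$ and $\|\operatorname{div}f\|\le2A$.

Apply Lemma 2 with $\theta=2t$. On a tree, $f'=f$. We obtain $h$ with load at most $28t$ and $\|\operatorname{div}h\|\le40A$. Since $|f(e)|>2t$ implies $|d(e)|>t$,
$$|E(f-h)|\le|\{e:|d(e)|>t\}|+14A .$$

Start with $h'=h$, and write $y=\mathbf 1_X-\operatorname{div}h'$. While some node $v$ has $y(v)\ge2$, it has negative divergence, and we decrease $h'$ by one on an arc $(u,v)$. This moves one unit of $y$ from $v$ to $u$. It shortens $h'$, and increases neither its load nor $\|\operatorname{div}h'\|$. At the end, $f-h'$ is a $t$-remainder.

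A node that ever played the role of $v$ ends with $y=1$. It therefore lies in $X\cap V(f)$ or has $\operatorname{div}h'\ne0$, and there are at most $41A$ such nodes. A node that only played the role of $u$ has $\operatorname{div}(h-h')\ne0$, and there are at most $80A$ of these. As $G$ is a tree, $|E(h-h')|\le|V(h-h')|\le121A$. The lemma follows from $f-h'=(f-h)+(h-h')$. ∎

**Corollary 5.** $\Lambda=O(\mathit{SOC})$.

*Proof.* Apply Lemma 4 to an optimal plan with $t=4^j$, multiply by $4^j$, and sum over $j$. The powers of $4$ below a number $c$ sum to at most $4c/3$. So the total is at most $\frac43(\operatorname{len}d+135\,\mathit{SOC})$. ∎

## 5 Constant-Factor Unlabeled MAPF on Trees

### 5.1 Algorithm Description

The algorithm runs in phases $j=0,1,\dots$ until the configuration is $Z$. Let $r_j$ be a $4^j$-remainder with $a(4^j)$ edges, and let $t_j=150\cdot4^j$. If $R_j$ is the configuration at the start of phase $j$, define the flow $p_j$ by
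$$\mathbf 1_{R_j}-\operatorname{div}p_j=\mathbf 1_Z+\operatorname{div}r_j .$$
Phase $j$ is one call to $\mathit{advance}(R_j,p_j,t_j)$.

The procedure $\mathit{advance}(R,p,t)$ has the preconditions $\operatorname{load}p\le t$ and $\mathbf 1_R-\operatorname{div}p\le1$. The flow $p$ may be too long to finish in $O(t)$ steps, and a pebble that stops halfway needs an empty node to stand on. The procedure finds such nodes by postponing a few deliveries. It places a pebble on each node of $R$ and runs five stages.

**Stage 1: greedy progress.** A pebble is *tired* once it has travelled at least $42t$ edges. While a pebble that is not tired can reach an empty node along at most $t$ arcs of the current flow, carry it there and subtract that path from the flow.

Let $R_1$ and $p_1$ be the resulting configuration and flow, and let $H$ be the number of tired pebbles. Call a node of $V(p_1)$ *fresh* if it now holds a pebble that is not tired. In Stages 2 to 4, "occupied" and "empty" refer to $R_1$.

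**Stage 2: pieces.** Root each tree of the forest $(V(p_1),E(p_1))$. From the leaves up, detach the remaining subtree of a non-root node whenever it contains at least $5t$ empty nodes. The detached subtrees, and what is left at the roots, are the *pieces*. The *top* of a piece is its highest node. Every non-root piece has at least $5t$ empty nodes, and every path inside a piece has at most $10t$.

The pieces themselves form a rooted forest. Let $o(P)$ be the number of occupied nodes in $P$, and define
$$w(P)=o(P)+\tfrac12\sum_{Q\text{ child of }P}w(Q).$$
Divide the non-root pieces into $32$ classes by depth modulo $32$. The pieces in a class of least total weight are the *stops*.

**Stage 3: tasks.** Decompose $p_1$ into paths, called *chains*. At most $t$ chains meet any node, and by Lemma 3 they end at distinct empty nodes.

Scan each chain from its start. At a fresh node, begin a *task*. Follow the chain to the next empty node $x$. End the task at the first node, from $x$ on, that is the end of the chain or the top of a stop. Then resume the scan after that node. The task is *complete* if it reaches the end of the chain. Otherwise it is *parked* at the stop.

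**Stage 4: making room.** Mark all stops, and process the marked pieces from the top down. An empty node is *spare* if no complete task ends there.

Suppose a marked piece $P$ has fewer than $t$ spare nodes. Then more than $4t$ complete tasks end in $P$, and at most $t$ of them come from its parent. Each of the others lies inside $P$ or comes from a child of $P$. Form one group for the tasks from each child, and a singleton group for each task inside $P$. Groups have size at most $t$, so they can be divided into two families with at least $t$ tasks each.

Choose the family whose children have the smaller total weight. Delete its tasks that lie inside $P$. Shorten each of its other tasks to end at the top of the child it comes from, park it at that child, and mark the child. Now $P$ has at least $t$ spare nodes.

At most $t$ tasks are parked at a piece, since they all contain its top. Finally, extend each parked task by a *detour*, which is the path from that top to a spare node of the piece. Use a different spare node for each task.

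**Stage 5: execution.** On each task, group the visits to occupied nodes into consecutive blocks of $2t$, ignoring an incomplete last block. Select one visit from each block so that all selected nodes are distinct. Cut the tasks into *segments* at the selected visits. Simultaneously carry each pebble on a selected node along the segment that starts at that visit. Only the first segment of each task remains.

Then, while a pebble that has travelled fewer than $11000\,t$ edges in this stage stands on a remaining segment, carry it to the end of that segment and delete the traversed part.

Let $R'$ be the final configuration. The agents move from $R$ to $R'$ by Lemma 1, applied to the whole walks of the pebbles.

### 5.2 Algorithm Correctness

Let $N=|R\cap V(p)|$. Only these $N$ pebbles are carried, and they stay in $V(p)$. In particular $H\le N$.

**Lemma 6.** *After Stage 4:*

* *(a) There are at most $H$ tasks. They end at distinct empty nodes and have congestion at most $2t$. Each makes at most $650t$ visits to empty nodes.*
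* *(b) The marked pieces contain at most $N/16$ occupied nodes.*
* *(c) If $v$ is fresh and lies in no marked piece, then on every chain through $v$, the arc leaving $v$ belongs to a task.*

*Proof.* (a) Consider a task as created in Stage 3, with first empty node $x$. Because Stage 1 has ended, no fresh node lies within $t$ arcs before $x$. So the task contains $t$ nodes just before $x$, and all of them hold tired pebbles. Each node lies on at most $t$ of these tasks, so there are at most $H$ tasks.

The ends are distinct and empty by construction. Each node lies on at most $t$ chains and at most $t$ detours.

From $x$ on, a task of Stage 3 first ascends and then descends in the forest of pieces. It contains the top of every piece it meets, except possibly the highest piece. Only its last node can be the top of a stop. It therefore meets at most $64$ pieces and at most $640t$ empty nodes. A detour adds at most $10t$.

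(b) We have $\sum_Pw(P)\le N+\frac12\sum_Pw(P)$, so the stops have total weight at most $2N/32$. The children marked while processing $P$ have at most half the weight of all children of $P$. Hence $o(P)$ is at most $w(P)$ minus the weight of those marked children. Sum this over the marked pieces. The weight of every marked piece that is not a stop cancels, leaving at most $N/16$.

(c) The scan places $v$ on a task. It is not the last node of that task, which is empty or is the top of a stop. Stage 4 only removes arcs that leave nodes of marked pieces. ∎

**Lemma 7.** *A call to $\mathit{advance}(R,p,t)$ takes $O(t)$ steps and moves only the $N$ agents on $V(p)$. The flow $p'$ defined by $\mathbf 1_{R'}-\operatorname{div}p'=\mathbf 1_R-\operatorname{div}p$ satisfies*
$$\operatorname{load}p'\le3t,\qquad \operatorname{len}p'\le\operatorname{len}p+tN-32tH,\qquad |R'\cap V(p')|\le N/8+2H .$$

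*Proof.* We first check Stage 5. Each block has $2t$ visits and each node has at most $2t$, so the selection exists by Hall's theorem. By Lemma 6(a), every segment has length $O(t)$.

In the simultaneous carry, each pebble lands on the next selected node of its task, which is vacated, or on the end of its task. So the pebbles stay on distinct nodes, and the remaining segments end at distinct unoccupied nodes. Each later carry preserves both properties, since the vacated node becomes the new end of the segment.

Over all stages, each pebble travels $O(t)$ edges. The walks use only arcs of $p$, within their multiplicities, and parts of detours. They therefore have congestion $O(t)$, and those of positive length stay in $V(p)$. Lemma 1 gives the first claim.

The flow $p'$ equals the untraversed parts of the chains minus the traversed parts of the detours. So its load is at most $t+2t$. The detours make at most $tN$ visits to nodes of $R_1$, and at most $10tH$ visits to other nodes. As $\operatorname{len}p_1\le\operatorname{len}p-42tH$, the bound on $\operatorname{len}p'$ follows.

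Now let $v\in R'\cap V(p')$. In Stage 5, pebbles land only on ends of tasks and on nodes that were occupied before. So $v$ is of one of four kinds.

1. It is the end of a task. There are at most $H$ such nodes.
2. It held a tired pebble after Stage 1. There are at most $H$ such nodes.
3. It is fresh and lies in a marked piece. There are at most $N/16$ such nodes.
4. It is fresh and lies in no marked piece.

In the last case, $v$ has an outgoing arc of $p'$ by Lemma 3. We can write
$$p'=(\text{parts of chains outside tasks})+(\text{remaining segments})-(\text{detours}).$$
The first term has no arc leaving $v$, by Lemma 6(c), and detours lie in marked pieces. So $v$ lies on a remaining segment, and its pebble has travelled at least $11000\,t$ edges in Stage 5. The tasks have total length at most $2tN+650tH\le652tN$. Hence there are at most $N/16$ such pebbles. ∎

**Lemma 8.** *The preconditions of $\mathit{advance}$ hold in every phase.*

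*Proof.* The second precondition holds because $r_j$ is a remainder. For the first, put $r_{-1}=d$ and $f_j=r_{j-1}-r_j$. Then
$$p_0=f_0,\qquad p_{j+1}=p'_j+f_{j+1}.\tag{1}$$
We have $\operatorname{load}f_j\le30\cdot4^{j-1}+30\cdot4^j=t_j/4$. By induction and Lemma 7, $\operatorname{load}p_{j+1}\le3t_j+t_{j+1}/4=t_{j+1}$. ∎

### 5.3 Approximation Ratio

**Theorem 9.** *On every tree, the algorithm produces a feasible plan with sum of costs $O(\Lambda)$. Hence $\mathit{SOC}=\Theta(\Lambda)$, and the plan is within a constant factor of optimal.*

*Proof.* Let $\Gamma=\sum_jt_j|V(f_j)|$. Since $|V(f_j)|\le2|E(r_{j-1})|+2|E(r_j)|$, we have $\Gamma=O(\Lambda)$. Also $\sum_j\operatorname{len}f_j\le\Gamma$.

Let $N_j$ and $H_j$ be the values of $N$ and $H$ in phase $j$. Over any initial sequence of phases, put $U=\sum t_jN_j$ and $W=\sum t_jH_j$. By (1) and Lemma 7,
$$N_0\le|V(f_0)|,\qquad N_{j+1}\le N_j/8+2H_j+|V(f_{j+1})| .$$
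Multiplying by $t_{j+1}=4t_j$ and summing gives $U\le U/2+8W+\Gamma$. Summing the length inequality of Lemma 7 gives $0\le\Gamma+U-32W$. Together these imply
$$U\le5\Gamma .$$

Suppose a phase with $4^j\ge k$ and $t_j>5\Gamma$ were run. Then $r_j=0$ and $N_j=0$. But $\operatorname{div}p_j=\mathbf 1_{R_j}-\mathbf 1_Z$, so every node of $R_j\setminus Z$ is counted in $N_j$. Thus $R_j=Z$, and the algorithm would already have stopped. So it terminates with a feasible plan.

Phase $j$ ends by time $O(t_j)$, and at most $N_j$ agents make their last move in it. The sum of costs is therefore $O(U)=O(\Lambda)$. Corollary 5 completes the proof. ∎

### 5.4 Algorithm Complexity

**Theorem 10.** *The algorithm for trees runs in polynomial time.*

*Proof.* For $t<k$, we find an optimal $t$-remainder by dynamic programming on $g=d-r$. The constraints at a node $v$ are $\mathrm{in}_g(v)+\mathrm{out}_g(v)\le30t$ and $\mathbf 1_S(v)-\operatorname{div}g(v)\le1$. Root the tree. For each node, and each of the $O(t)$ values of $g$ on its parent edge, store the least number of edges below it on which $g\ne d$. To compute this table, add the children one at a time, keeping the signed sum and the absolute sum of $g$ on their edges. There are $O(t^2)$ such pairs.

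Since $\Lambda=O(kn)$, the proof of Theorem 9 shows that there are $O(\log n)$ phases and that every $t_j$ is $O(kn)$. Each carry uses up at least one unit of $\operatorname{len}p$ or one edge of a task. The remaining work consists of tree traversals, one bipartite matching and one maximum flow per phase. ∎

## 6 Unlabeled MAPF on General Graphs

In the *disappearing relaxation*, each agent is assigned a different target and is removed at some time when it stands on that target. That time is its cost. Let $L\le\mathit{SOC}$ be the least sum of costs in this model.

Lemma 1, applied to shortest paths, gives $\mathit{SOC}\le4kn$. So a relaxed optimum can be found by minimum-cost flow in a time-expanded network of polynomial size. Fix one, and let $c_a$ be the cost of agent $a$. Its walk, with the waits removed, has length at most $c_a$. For any $x$, the walks with $c_a\le x$ have congestion at most $x+1$, and their sum has load at most $2x$.

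Sections 6.1 to 6.3 assume that a $q$-parking is given.

### 6.1 Algorithm Description

The relaxed plan may send a few late agents across many targets. We first reroute it so that late traffic is concentrated on few nodes. We then use the bays to release the other targets early.

**Routes.** Let $\theta_j=40^j$, and choose the least $J\ge0$ such that all costs are below $\theta_{J+1}$. Let $f_j$ be the sum of the walks with $\theta_j\le c_a<\theta_{j+1}$. Put $h_{J+1}=0$. For $j=J,\dots,1$, apply Lemma 2 to
$$F_j=f_j+h_{j+1}$$
with $\theta=\theta_j$. Call the results $F'_j$ and $h_j$, and set $g_j=F'_j-h_j$. Finally set $g_0=F_0=f_0+h_1$. The divergences telescope, so $\sum_j\operatorname{div}g_j=\mathbf 1_S-\mathbf 1_Z$.

Decompose each $g_j$ and discard its cycles. The paths are the *legs of level $j$*. Concatenate legs into walks that match $S\setminus Z$ to $Z\setminus S$, and discard unused legs. This is possible by flow decomposition, treating each leg as one arc. These walks are the *routes*. Each occurrence of an edge on a route has the level of its leg.

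**Phases.** We maintain a set of *segments*, which are subwalks of routes. Each segment *owns* a pebble on its first node, and all other pebbles are *resting*. Initially the segments are the routes, and the pebbles on $S\cap Z$ rest. A lot is *idle* if no segment starts or ends in it.

In phase $j=0,1,\dots$, a pebble is *tired* once it has travelled at least $\theta_j$ edges during that phase. Apply the following rules for as long as possible.

* **Run.** If a segment has length at most $\theta_j$ and all its edges have level at most $j$, carry its pebble to its end, let the pebble rest there, and delete the segment.
* **Cut.** If a segment visits a target $z$ of an idle lot, and the pebble resting on $z$ is not tired, split the segment at that visit. The second part now owns the pebble on $z$.

At the end of a phase, a target may hold two pebbles. The corresponding configuration of agents puts the extra one on the bay of that lot. The agents move between these configurations by Lemma 1. The algorithm stops when no segment is left.

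### 6.2 Algorithm Correctness

**Lemma 11.** *We have $\operatorname{load}g_j=O(\theta_j)$ and $\sum_j\theta_j\big(\|\operatorname{div}g_j\|+|E(g_j)|\big)=O(L)$. Consequently, the routes have total length $\ell=O(L)$, and the legs of level at most $j$ have congestion $O(\theta_j)$.*

*Proof.* We have $\operatorname{load}F_j\le2\theta_{j+1}+14\theta_{j+1}$, so Lemma 2 gives the bound on $\operatorname{load}g_j$.

Let $\delta_j=\theta_j\|\operatorname{div}F_j\|$, with $\delta_{J+1}=0$. By Lemma 2(b), $\delta_j\le\theta_j\|\operatorname{div}f_j\|+\delta_{j+1}/2$. As $\sum_j\theta_j\|\operatorname{div}f_j\|\le2L$, we get $\sum_j\delta_j\le4L$. Moreover, $\theta_j\|\operatorname{div}g_j\|\le21\delta_j$.

For $j\ge1$, let $m_j$ be the number of edges with $|F'_j(e)|>\theta_j$. Lemma 2(c) gives $\theta_j|E(g_j)|\le\theta_jm_j+7\delta_j$, and also
$$\Phi_{\theta_{j-1}}(h_j)\le\Phi_{\theta_j}(F'_j)-(\theta_j-\theta_{j-1})m_j .$$
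With Lemma 2(a), this yields
$$\Phi_{\theta_{j-1}}(F_{j-1})\le\operatorname{len}f_{j-1}+\Phi_{\theta_j}(F_j)-\theta_jm_j/2 .$$
Sum over $j$, using $\Phi_{\theta_J}(F_J)\le\operatorname{len}f_J$ and $\Phi_1(F_0)=|E(g_0)|$. We obtain
$$|E(g_0)|+\tfrac12\sum_{j\ge1}\theta_jm_j\le\sum_j\operatorname{len}f_j\le L .$$
The consequences follow from $\operatorname{len}g_j\le|E(g_j)|\operatorname{load}g_j$ and from summing the loads up to level $j$. ∎

Call a lot *open* if some segment visits one of its targets.

**Lemma 12.** *Phase $j$ can be realized in $O(\theta_j)$ steps. Every target entered in these steps lies in a lot that is open at the start of the phase. The resulting plan is feasible.*

*Proof.* The following statements hold initially. Both rules preserve them, because only Cut creates new endpoints, and it does so in an idle lot.

1. Segments end, and pebbles rest, only on targets. Each target either is the end of exactly one segment or holds exactly one resting pebble, but not both.
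2. Segments start at distinct nodes. Each starts in $S\setminus Z$ or at the node of a cut.
3. If the latest cut in a lot was at $z$, then every segment that starts or ends in that lot does so at $z$.

By these statements, a node $z$ holds more than one pebble only if it is the node of the latest cut in its lot. It then holds exactly two, every other target of the lot holds one, and the bay holds none. So the configuration of agents is well defined.

For such a node $z$, take a path in the lot from the bay to $z$. Shift each agent on it, other than the one on $z$, by one edge towards $z$. This turns the positions of the agents into those of the pebbles. Prepend these shifts to the pebble walks of the phase, and append the reverse shifts for the end of the phase.

A pebble travels fewer than $2\theta_j$ edges in the phase, since it is not tired when it starts a Run. It uses only edges of level at most $j$, and each occurrence of an edge is used once. So the extended walks have length and congestion $O(\theta_j)$, and Lemma 1 applies. Segments only shrink, so every target on a walk of positive length is in a lot that was open at the start of the phase.

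Once $j\ge J$ and $\theta_j\ge\ell$, Run removes every segment. By statement 1, the configuration is then $Z$. ∎

### 6.3 Approximation Ratio

**Lemma 13.** *If $n_j$ lots are open at the start of phase $j$, then $\sum_j\theta_jn_j=O(L)$.*

*Proof.* We have $n_0\le2\ell$. Suppose phase $j$ ends with $s_j$ segments and $u_j$ tired pebbles. Cut no longer applies, so an open lot contains an endpoint of a segment or a tired pebble. Thus $n_{j+1}\le2s_j+u_j$. Each edge occurrence is traversed once, so $\sum_j\theta_ju_j\le\ell$.

Run no longer applies either. So each of the $s_j$ segments has an edge of level above $j$, or has length above $\theta_j$.

A segment of the first kind contains the first edge of a leg of level above $j$, or starts on such a leg. Segments start at distinct nodes, so there are at most
$$\sum_{i>j}\big(\|\operatorname{div}g_i\|+|V(g_i)|\big)$$
segments of this kind. Multiplying by $\theta_j$ and summing over $j$ gives $O(L)$, by Lemma 11.

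For a segment of length $\lambda>\theta_j$, charge $\theta_j/\lambda$ to each of its edge occurrences. The segment containing a given occurrence never grows. So the successive charges to that occurrence are below $1$ and increase by a factor of at least $40$ each time. They sum to less than $2$. Segments of the second kind therefore contribute at most $2\ell$ to $\sum_j\theta_js_j$. ∎

**Theorem 14.** *Given an instance on a connected graph and a $q$-parking, a feasible plan with sum of costs $O(qL)$ can be found in polynomial time. It is an $O(q)$-approximation.*

*Proof.* By Lemma 12, phase $j$ ends by time $O(\theta_j)$, and at most $qn_j$ agents make their last move in it. Lemma 13 gives the bound. Since $L\le4kn$, there are $O(\log n)$ phases, every $\theta_j$ used is polynomially bounded, and the rules are applied $O(\ell)$ times in total. ∎

**Corollary 15.** *The sum of costs has a polynomial-time $O(1)$-approximation if the targets can be matched to distinct adjacent non-targets. It has a polynomial-time $O(\Delta c)$-approximation if $G$ has maximum degree $\Delta$ and every connected set of targets has at most $c$ nodes.*

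*Proof.* In the first case, bipartite matching finds a $1$-parking. In the second, attach each component of $G[Z]$ to an adjacent non-target. This gives a $\Delta c$-parking. ∎

The exact problem is NP-hard already in the first case. In the reduction of Ma (2026), attach a new empty leaf to each target and give it the potential of that target. By Lemma 4 of that paper, a plan that meets the cost threshold only makes moves that raise the potential. Such a plan cannot use the new leaves, so the answer is unchanged.

### 6.4 Arbitrary Targets

**Theorem 16.** *On every connected graph, a feasible plan with sum of costs $O(\sqrt k\,L)$ can be found in polynomial time.*

*Proof.* Let $\tau=L/\sqrt k$. In the relaxed plan, link agent $a$ to agent $b$ if the target of $a$ is the starting node of $b$. The links form cycles, and sequences that lead from $S\setminus Z$ to $Z\setminus S$. Call a sequence *slow* if it contains an agent of cost above $\tau$. There are $\sigma\le\sqrt k$ slow sequences.

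If there is any other sequence, then $\tau\ge1$. Give the agents of those sequences their walks, and give all remaining agents walks of length zero. The last nodes are distinct, so Lemma 1 realizes these walks in $O(\tau)$ steps. This delays each agent by $O(\tau)$, for a total of $O(\sqrt k\,L)$.

Let $R$ be the configuration reached. If $\sigma=0$, then $R=Z$. Otherwise, sum the walks of the slow sequences and delete cycles. We get a flow $p$ with $\operatorname{div}p=\mathbf 1_R-\mathbf 1_Z$ and $\operatorname{len}p\le L$. It is a sum of $\sigma$ paths, so $\mathrm{in}_p,\mathrm{out}_p\le\sigma$.

Let $N=|R\cap V(p)|$, which is positive unless $R=Z$. Let each occupied node $v$ send mass $p(v,w)/\sigma$ along each arc $(v,w)$ and keep the rest. By Lemma 3, no node ends with mass above $1$, and the mass moved is at least $N/\sigma$. The bipartite matching polytope is integral. A maximum-weight assignment of agents to nodes therefore gives a step with at least $N/\sigma$ moves, all along arcs of $p$. It has no swaps, since $p$ has no opposite arcs.

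Perform this step, subtract its moves from $p$, and repeat until $R=Z$. The values of $N$ over all steps sum to at most $\sigma L$. The set $V(p)$ only shrinks, so an agent is counted in $N$ at every step up to its last move. Hence this part adds at most $\sigma L\le\sqrt k\,L$ to the sum of costs. ∎

### 6.5 Tightness of the Bounds

**Theorem 17.** *Every instance with a $q$-parking satisfies $\mathit{SOC}=O(\min\{q,\sqrt k\}\,L)$. For all $q\ge1$ and $k\ge2$, some instance on a tree has $k$ agents, a $q$-parking, and $\mathit{SOC}/L=\Omega(\min\{q,\sqrt k\})$.*

*Proof.* The upper bound follows from Theorems 14 and 16. For the lower bound, let $b=\min\{q,\lfloor\sqrt{k/2}\rfloor\}$ and $m=\lfloor k/(b+1)\rfloor$, so that $m\ge b\ge1$. Attach the following branches to an empty center that is not a target:

* $m$ *arms*, each a path of $b+1$ occupied nodes, of which the $b$ nearest the center are targets;
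* $m$ empty targets and $k-m(b+1)$ occupied targets, each with an empty non-target leaf behind it.

The branches form a $q$-parking. In the relaxation, the agents on targets disappear at once, and the other $m$ agents cross the center in turn. So $L\le m(m+b+1)\le3m^2$.

Now consider a feasible plan. An arm is full and agents cannot swap, so the first step in which any of its agents moves must bring one of them to the center. These steps are different for different arms. Each target of an arm is entered in that step or later, since one unit of net flow crosses every edge of the arm. Hence $\mathit{SOC}\ge b(1+\dots+m)\ge bm^2/2$, and $\mathit{SOC}/L\ge b/6$. ∎

## 7 Conclusions

On trees, the optimal sum of costs is determined up to a constant by the static quantity $\Lambda$. Its first term is the total demand. Its other terms count the edges that must remain in use at each time scale, given that nodes have limited throughput and hold one agent. On general graphs, one private non-target next to each target is enough to make staying agents only a constant factor more expensive than disappearing ones.

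We have not optimized the constants or the running times, and the constants are too large to be useful guarantees in practice. Natural next steps are a small ratio or an approximation scheme on trees, and a running time close to the size of the plan. Theorem 17 limits only the lower bound $L$, and is not a hardness result. A stronger bound in the style of $\Lambda$ might give better ratios for crowded targets on grids and other planar graphs.
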